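# Representational Power of a Single Gibbs Step in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le Roux and Bengio (2008) showed that a Deep Belief Network (DBN) whose top layer maximizes the variational bound generates the distribution $p_1$, obtained from the data distribution $p_0$ by one Gibbs step in the first Restricted Boltzmann Machine (RBM). They proposed $KL(p_0\|p_1)$ as a criterion for training that RBM. We study how many hidden units this criterion requires when the weights are unrestricted. We first prove that if $p_0$ is a mixture of $k$ product distributions on $n$ bits, with probabilities bounded away from 0 and 1, then $\mathrm{poly}(k)$ hidden units reach any fixed accuracy, whatever the value of $n$. We then show that some DBNs with $O(\log n)$ first-layer units force the RBM to have more than $(1-\delta)n$ hidden units, for any fixed $\delta>0$. At fixed accuracy, the worst-case cost of matching a DBN with $m$ first-layer units and probabilities in $[1/3,2/3]$ is therefore $2^{\Theta(m)}$. Finally, the likelihood, the contrastive divergence objective and the mean-field variational bound admit no such guarantee. To reach a small fixed accuracy on one mixture of three products, they all need $\Omega(\sqrt n)$ hidden units.

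## 1 Introduction

Deep generative models are often trained one layer at a time. In the procedure of Hinton, Osindero, and Teh (2006), the first layer is fitted to the data as an RBM, and the next layer is fitted to its hidden activities. Le Roux and Bengio (2008) identified the outcome when the second stage succeeds perfectly: the network generates $p_1$, the law of an example that has been sent up to the hidden layer and back down once. They suggested training the first layer to minimize $KL(p_0\|p_1)$, which did better than contrastive divergence in a small experiment. They left open whether a two-layer DBN can go below $KL(p_0\|p_1)$.

There are two evident ways to make this criterion small. The RBM can copy its $n$ inputs into $n$ hidden units, which passes the whole problem to the next layer. It can also model $p_0$ by itself, which makes the next layer unnecessary. The sizes sufficient for the second option have been studied at length (Le Roux & Bengio, 2008; Montúfar & Ay, 2011; see Montúfar, 2018). In particular, $k-1$ hidden units suffice for a mixture of $k$ products with *disjoint supports* (Montúfar, Rauh, & Ay, 2011).

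The closest work on the criterion itself is that of Arnold and Ollivier (2012). They observed that if the upward pass may be an arbitrary conditional distribution, the criterion attains the best likelihood available to any top layer, since the upward pass can ignore its input and sample from the best prior. They also noted that this guarantee does not cover the tied weights of an RBM. We know of no earlier bounds on the number of hidden units needed to restore it.

In this paper we determine that number, up to a constant factor in the exponent, for fixed accuracy and for data generated by a DBN whose conditional probabilities are bounded away from 0 and 1. It is exponential in the width of the first layer of that DBN, and the upper bound does not depend on $n$. The lower bound answers the question of Le Roux and Bengio: a two-layer DBN can be exact while $KL(p_0\|p_1)$ remains large even for exponentially wider RBMs. We also prove that their criterion can be met with unboundedly fewer units than the usual ones. Throughout, $p_0$ is the distribution that generates the data, and the results concern the existence of weights rather than algorithms for finding them.

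### 1.1 Background on RBMs

#### 1.1.1 Definitions

The product distribution with **field** $u\in\mathbb R^n$ is the one in which $v_j=1$ with probability $\mathrm{sigm}(u_j)$. An RBM with visible vector $v\in\{0,1\}^n$ and hidden vector $h\in\{0,1\}^M$ is a distribution
$$p(v,h)\propto\exp(h^TWv+b^Tv+c^Th).$$
Its conditionals $Q(h|v)$ and $P(v|h)$ are the products with fields $c+Wv$ and $b+W^Th$. Given $p_0$, put
$$p^*(h)=\sum_v p_0(v)Q(h|v),\qquad p_1(v)=\sum_h p^*(h)P(v|h).$$
A two-layer DBN draws $h$ from the visible marginal of a second RBM and then draws $v$ from $P(v|h)$.

For $0<\gamma\le1/2$, a **$(k,\gamma)$-mixture** is a distribution $\sum_{a=1}^k\pi_aP_a$ in which each $P_a$ is a product with $\gamma\le P_a(v_j=1)\le1-\gamma$ for all $j$. A DBN of any depth, with $m$ units in its first hidden layer and all $P(v_j=1|h)$ in $[\gamma,1-\gamma]$, generates a $(2^m,\gamma)$-mixture.

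Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $TV$ is the total variation distance.

#### 1.1.2 Four training criteria

Let $\phi$ be a prior on $h$. We write $p_0Q$ and $\phi P$ for the joint distributions $p_0(v)Q(h|v)$ and $\phi(h)P(v|h)$. Averaged over $p_0$, the variational bound on the log-likelihood equals $-H(p_0)-KL(p_0Q\|\phi P)$, and it is maximized by $\phi=p^*$.

Every RBM, with visible marginal $p$, satisfies
$$KL(p_0\|p_1)\;\le\;KL(p_0Q\|p^*P)\;\le\;KL(p_0\|p)-KL(p_1\|p)\;\le\;KL(p_0\|p).\tag{1}$$
The third quantity is the contrastive divergence objective (Hinton, 2002). To check (1), note that $Q(h|v)/P(v|h)=p(h)/p(v)$. The second quantity therefore equals $KL(p_0\|p)-KL(p^*\|p(h))$, and the first two inequalities follow from data processing.

## 2 One Gibbs Step Can Reproduce a Mixture of Products

Fix a $(k,\gamma)$-mixture $p_0$ with all $\pi_a>0$. Our RBM will usually make no attempt to recognize the component that produced its input. It uses the first $t$ input bits as a random **seed**, picks a component from the seed, and draws the other bits afresh from that component.

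Tied weights are the obstacle. A hidden unit that reads a bit reliably has a large weight on it, and so tends to write the same bit back. If the seed survived, the output would reveal that the component is a function of the seed, which is false under $p_0$. We must therefore disturb the seed enough to hide this dependence, while nearly preserving its distribution.

### 2.1 Hiding the Choice of Component

Write $v=(x,\bar v)$ with $x\in\{0,1\}^t$. We use $P_a(x)$ and $p_0(x)$ for marginals on the seed, and $\bar P_a$ for the marginal of $P_a$ on the other bits.

A **key** is a function $r$ from binary strings of length less than $t$ to $\{0,1\}$. Coordinate $j$ is **free** at $x$ if $x_j\ne r(x_1,\dots,x_{j-1})$, and **locked** otherwise. Let $F(x)$ be the set of seeds that agree with $x$ on the coordinates locked at $x$.

The indicator vector of the locked coordinates determines $x$. Order the seeds lexicographically by this vector. If $y\in F(x)$ and $y\neq x$, then the first coordinate where they differ is free at $x$ and locked at $y$. Hence
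$$y\in F(x)\setminus\{x\}\quad\Longrightarrow\quad x\text{ precedes }y.\tag{2}$$
The first seed, denoted $x^*$, is the only one with no locked coordinate. This structure is familiar from decomposable unique sink orientations of the cube (see Schurr & Szabó, 2004).

Given **rates** $\rho_1,\dots,\rho_t\in(0,1)$, define a kernel $K_a(x,y)$ as follows. Independently for each coordinate $j$ that is free at $x$, with probability $\rho_j$, replace $x_j$ by a fresh sample from the $j$-th marginal of $P_a$. Given also **labels** $\ell(x)\in\{1,\dots,k\}$, put
$$q(a,y)=\sum_{x\ne x^*:\ \ell(x)=a}p_0(x)K_a(x,y),\qquad \omega(a,y)=\pi_aP_a(y).$$
Thus $q$ describes the chosen component together with the disturbed seed, and $\omega$ is the law that we would like this pair to have.

**Lemma 2.1.** *For all $\varepsilon\in(0,1]$ and $\Gamma\ge0$, there are rates, a key, labels and a set $G$ of pairs $(a,y)$ such that*
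$$\sum_{(a,y)\in G}\omega(a,y)\log\frac{\omega(a,y)}{q(a,y)}+\Gamma\,\omega(G^c)\;\le\;\frac\varepsilon3+(\Gamma+t)\,\frac{32k}{\gamma\varepsilon}\,\exp\Big(\frac1\varepsilon-\frac{\gamma^2t}{512}\Big).$$

Proof in appendix. The key and labels are chosen at random. The treatment of the labels is a second-moment form of soft covering (Wyner, 1975).

### 2.2 A Small Model Can Perform the Step

Property (2) allows us to implement these kernels with one hidden unit per seed. The unit of $x$ is active on $F(x)$ and cancels whatever the earlier units contribute at $x$. Units that are active on one vertex or one face of the cube come from Le Roux and Bengio (2008) and Montúfar et al. (2011).

The pairs outside $G$ need separate care. They are rare, but omitting a component could cost an amount proportional to $n$ in KL divergence. We use the seed $x^*$ to produce a rough copy of every component.

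**Lemma 2.2.** *Let $n>t$ and $\beta=(\gamma/2)^t\,2^{-4k^2-1}$. There are product distributions $\tilde P_a$ with $KL(\bar P_a\|\tilde P_a)\le4k^5/\gamma^2$ for which the following holds. For any rates, key and labels, and any $\kappa\in(0,1)$, some RBM with at most $2^t+4k^2$ hidden units satisfies*
$$p_1(y,\bar v)\;\ge\;\kappa\sum_a\big[q(a,y)\bar P_a(\bar v)+\beta\,\pi_a\tilde P_a(\bar v)\big]\qquad\text{for all }(y,\bar v).$$

Proof in appendix.

**Theorem 2.3.** *For every $\gamma\in(0,1/2]$ there is a constant $C$ with the following property. For all $n$ and $k$, all $\varepsilon\in(0,1]$ and every $(k,\gamma)$-mixture $p_0$ on $\{0,1\}^n$, some RBM with at most $(2^{1/\varepsilon}k)^C$ hidden units satisfies $KL(p_0\|p_1)\le\varepsilon$.*

*Proof.* Let $t=\lceil C'(\log k+1/\varepsilon)\rceil$ and $\Gamma=\log(1/\beta)+4k^5/\gamma^2$. Since $\Gamma=O_\gamma(t+k^5)$, we can choose $C'$, depending only on $\gamma$, so that the right-hand side of Lemma 2.1 is at most $2\varepsilon/3$.

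If $n\le t$, copy the input: take $W=2\Lambda I$, all biases equal to $-\Lambda$, and $\Lambda$ large. Otherwise apply Lemma 2.2 to the objects given by Lemma 2.1, with $\kappa=e^{-\varepsilon/3}$. The log-sum inequality, applied to the sum over $a$, gives
$$KL(p_0\|p_1)\le\frac\varepsilon3+\sum_{a,y}\omega(a,y)\sum_{\bar v}\bar P_a(\bar v)\log\frac{\omega(a,y)\bar P_a(\bar v)}{q(a,y)\bar P_a(\bar v)+\beta\pi_a\tilde P_a(\bar v)}.$$
For $(a,y)\in G$, keep only the first term of the denominator. The inner sum is then at most $\log(\omega/q)$. For $(a,y)\notin G$, keep only the second term. Since $\omega(a,y)\le\pi_a$, the inner sum is then at most $\Gamma$. The total is at most $\varepsilon$, and $2^t+4k^2\le(2^{1/\varepsilon}k)^C$ for a suitable $C$. □

## 3 Limits on the Power of the First Layer

Exponential lower bounds for RBMs are known under restrictions on the weights (Martens, Chattopadhyay, Pitassi, & Zemel, 2013). Further separations from deep models hold under complexity assumptions (Reinhart & De les Coves, 2026). These results concern the RBM's own marginal, which corresponds to the largest quantity in (1), so they give no bound on $KL(p_0\|p_1)$. The bounds below concern the two smallest quantities in (1). They are unconditional and allow arbitrary weights.

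### 3.1 A Family of Deep Belief Networks

Fix $m$ and $\alpha>0$. Choose disjoint blocks $B_1,\dots,B_m$ of $L=\lfloor n/m\rfloor$ visible units each. Put
$$\sigma_j=2v_j-1,\qquad s_l(v)=\frac1{\sqrt L}\sum_{j\in B_l}\sigma_j,\qquad P_z(v)\propto\exp\big(\alpha\langle z,s(v)\rangle\big)\quad\text{for }z\in\{\pm1\}^m.\tag{3}$$
The normalizing constant does not depend on $z$ and is at least $2^n$. The field of $P_z$ is $2\alpha z_l/\sqrt L$ on $B_l$ and zero outside the blocks. So (3) is the first layer of a DBN with the $m$ hidden units $(1+z_l)/2$. When $L$ is large, all its conditional probabilities lie in $[1/3,2/3]$.

### 3.2 A Narrow Network Can Force a Wide RBM

Call a Markov kernel on $\{0,1\}^n$ **$\delta$-narrow** if it has the form
$$K(v,v')=\sum_{h\in\{0,1\}^M}Q(h|v)P(v'|h),$$
where $M\le(1-\delta)n$, $Q$ is arbitrary, and each $P(\cdot|h)$ is a product. Such a kernel must either confine its output to a small set or add noise to the block sums. The next lemma shows that both effects can be detected.

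**Lemma 3.1.** *For every $\delta\in(0,1)$ there are $\alpha,C>0$ such that the following holds for large $n$ and $m=\lceil C\log n\rceil$. For every $\delta$-narrow kernel $K$ there are sets $A_z\subseteq\{0,1\}^n$ such that, for $z$ uniform on $\{\pm1\}^m$,*

*(a) $\mathbb E\,P_z(A_z)\ge1-1/n$;*

*(b) $\Pr(v\in A_z)\le n^{-9}$ for each fixed $v$;*

*(c) $\mathbb E\,(P_zK)(A_z)\le1/n$.*

Proof in appendix.

A kernel could compensate by exploiting its knowledge of the prior on $z$. We choose a prior that is too rich for any RBM of this size to know.

**Theorem 3.2.** *For every $\delta\in(0,1)$ and all large $n$, there is a two-layer DBN with $O_\delta(\log n)$ units in its first hidden layer, at most $n^8+1$ in its second, and all $P(v_j=1|h)\in[1/3,2/3]$, whose visible distribution $p_0$ has the following property. Every RBM with at most $(1-\delta)n$ hidden units satisfies*
$$TV(p_0,p_1)\ge1-\frac7n\qquad\text{and}\qquad KL(p_0\|p_1)\ge\log\frac n{14}.$$
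*This remains true if the upward and downward passes use different weight matrices.*

Proof in appendix.

The width is asymptotically sharp, since $n$ hidden units make the criterion arbitrarily small. The order $\log n$ is also sharp among DBNs with probabilities in $[1/3,2/3]$, by Theorem 2.3.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1]$. Consider all distributions $p_0$, on any number of bits, generated by DBNs with $m$ first-layer units and all $P(v_j=1|h)\in[1/3,2/3]$. Let $M^*(m)$ be the least $M$ such that each of them satisfies $KL(p_0\|p_1)\le\varepsilon$ for some RBM with at most $M$ hidden units. Then $M^*(m)=2^{\Theta(m)}$.*

*Proof.* The upper bound is Theorem 2.3 with $k=2^m$. For the lower bound, apply Theorem 3.2 with $\delta=1/2$ and $n=2^{\Omega(m)}$, and pad the first layer with disconnected units. □

### 3.3 The Other Criteria Depend on the Dimension

One might expect Theorem 2.3 to have an analogue for the other quantities in (1). On three bits, for example, RBMs with two hidden units and mixtures of three products have the same closure (Seigal & Montúfar, 2018). We show that there is no such analogue.

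**Theorem 3.4.** *Take $m=2$ and $\alpha=1$ in (3). Let $\pi$ be a distribution on $\{\pm1\}^2$ that has at least three atoms and is not a product, and let $p_0=\sum_z\pi_zP_z$. There is $\varepsilon_0>0$, depending only on $\pi$, such that for all large $n$ and all $M\le\varepsilon_0\sqrt n$,*
$$KL(p_0Q\,\|\,\phi P)\ge\varepsilon_0 .$$
*Here $\phi$ is any prior on $\{0,1\}^M$, $P(\cdot|h)$ is the product with field $b+W^Th$ for any $b$ and $W$, and $Q(\cdot|v)$ is any product distribution, depending arbitrarily on $v$.*

*Proof sketch.* Suppose that the divergence is small. Then $h$ determines a component $z$, whose law given $v$ is close to the true posterior. With $o(\sqrt n)$ hidden units, the fields are too weak for the nonlinearity of the sigmoid to affect the block sums. So $z$ is nearly an additive function of the hidden units, which are independent given $v$. Each bit of $z$ must then be decided by a single unit. Two different units give a product law, and one shared unit gives only two atoms. □

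Proof in appendix.

Shekhovtsov, Schlesinger, and Flach (2022) showed that an exactly tight mean-field bound forces a binary model to be an RBM. They also gave an approximate version for posteriors bounded away from zero. Theorem 3.4 makes no such assumption, and it bounds the width.

The theorem applies to a mixture of three products. It also applies to a DBN with three hidden units in all, since one top unit with two nonzero weights induces a prior of full support that is not a product. For these data, a number of hidden units independent of $n$ brings the first quantity in (1) below any fixed level. The other three quantities stay at least $\varepsilon_0$ until there are $\Omega(\sqrt n)$ hidden units.

### 3.4 Open Questions on the One-Step Criterion

- Can $\sqrt n$ be replaced by $n$ in Theorem 3.4?
- Can the dependence on $1/\varepsilon$ in Theorem 2.3 be made polynomial?
- Without the assumption involving $\gamma$, do $\mathrm{poly}(k,\log n)$ hidden units suffice at fixed accuracy?

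## 4 Conclusions

A first layer can make $KL(p_0\|p_1)$ small without copying the data and without modelling them. For mixtures of products with probabilities bounded away from 0 and 1, the size needed for a fixed accuracy is polynomial in the number of components and independent of the dimension. No bound independent of the dimension holds for the likelihood, the contrastive divergence objective or the mean-field variational bound.

The criterion also has two limitations. It can require a first layer exponentially wider than that of an exact DBN. Moreover, a small value does not certify useful features, since our RBM usually ignores all but $t$ of its inputs. That construction uses very large weights, and we do not know whether training finds solutions of the same kind.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

**The rates.** Put $\eta=\gamma\varepsilon/32$ and $\tau_0=0$, and define
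$$\rho_j=\min\{\gamma/32,\ \eta e^{\gamma\tau_{j-1}/8}\},\qquad\tau_j=\tau_{j-1}+\rho_j .$$
If $\rho_{j+1}<\gamma/32$, then $\rho_{j+1}=\rho_je^{\gamma\rho_j/8}$, and so $1/\rho_{j+1}\le1/\rho_j-\gamma/16$. Since $\rho_1=\eta$ and $1/\rho_j\ge1$, at most $16/(\gamma\eta)$ rates are below $\gamma/32$. It follows that
$$\frac{\gamma\tau_t}{16}\ge\frac{\gamma^2t}{512}-\frac1\varepsilon.\tag{4}$$

Let the values of the key be independent fair bits. Draw each label $\ell(x)$ independently from the posterior $\pi(a|x)=\pi_aP_a(x)/p_0(x)$. Independently of these choices, draw $(a,y)$ from $\omega$.

**The distribution of the seed is nearly preserved.** Condition on $(a,y)$. Whether a coordinate is free depends only on that coordinate and the earlier ones, so $K_a$ restricts to prefixes. For a string $x$ of length $j$, put
$$w(x)=\frac{P_a(x)\,K_a(x,y_{\le j})}{P_a(y_{\le j})},\qquad R_j=\sum_{x\in\{0,1\}^j}w(x),\qquad D_j=\sum_{x\in\{0,1\}^j}w(x)^2,$$
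with $R_0=D_0=1$. Let $\lambda_j=\rho_jP_a(v_j\ne y_j)$, which lies in $[\gamma\rho_j,\rho_j]$. If $x$ has length $j-1$, its extensions by $y_j$ and by $1-y_j$ have the weights
$$\big(w(x),\ \lambda_jw(x)\big)\ \text{ if }r(x)=y_j,\qquad\big((1-\lambda_j)w(x),\ 0\big)\ \text{ otherwise.}$$

Hence $R_j=R_{j-1}(1+X_j)$, where $X_j=\lambda_j\sum_x\pm w(x)/R_{j-1}$ with independent fair signs. Given the key on strings shorter than $j-1$, the variable $X_j$ is symmetric, satisfies $|X_j|\le\lambda_j\le1/64$, and has variance $\lambda_j^2D_{j-1}/R_{j-1}^2$. Under the same conditioning, $D_j$ has mean $(1-\lambda_j+\lambda_j^2)D_{j-1}$, and symmetry gives
$$\mathbb E(1+X_j)^{-2}=\mathbb E\frac{1+X_j^2}{(1-X_j^2)^2}\le1+4\lambda_j^2,\qquad-\mathbb E\log(1+X_j)=-\tfrac12\mathbb E\log(1-X_j^2)\le\mathbb EX_j^2 .$$
In particular $\mathbb ER_t^{-2}\le e^{\gamma\tau_t/8}$, so
$$\mathbb ER_t^{-1}\le e^{\gamma\tau_t/16}.\tag{5}$$
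Since $D_j\le R_j^2$, the Cauchy–Schwarz inequality yields
$$\mathbb E\frac{D_j}{R_j^2}\le\mathbb E\frac{\sqrt{D_j}}{R_j}\le\sqrt{\mathbb ED_j\ \mathbb ER_j^{-2}}\le\exp\Big(-\frac12\sum_{i\le j}(\lambda_i-5\lambda_i^2)\Big)\le e^{-\gamma\tau_j/4}.$$
Therefore
$$\mathbb E\log\frac1{R_t}\le\sum_j\rho_j^2e^{-\gamma\tau_{j-1}/4}\le\eta\sum_j\rho_je^{-\gamma\tau_{j-1}/8}\le\frac{9\eta}\gamma,\tag{6}$$
where the last step compares the sum with $\int_0^\infty e^{-\gamma\tau/8}d\tau$. The bounds (5) and (6) hold for every $(a,y)$, and hence also on average.

**The label is hidden.** We have
$$Y:=\frac{q(a,y)}{\omega(a,y)}=\sum_{x\ne x^*}\frac{\mathbf 1[\ell(x)=a]}{\pi(a|x)}\,w(x).$$
Let $Y^+$ be the same sum with $x^*$ included. Given the key and $(a,y)$, it has mean $R_t$ and variance at most $\sum_xw(x)^2/\pi(a|x)$. Averaging over the key and $(a,y)$,
$$\mathbb E(Y^+-R_t)^2\le\sum_a\sum_xp_0(x)\ \mathbb E\sum_y\frac{P_a(x)K_a(x,y)^2}{P_a(y)}.$$

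The innermost sum is a product over coordinates. A locked coordinate contributes 1. A free coordinate contributes
$$1-(2\rho_j-\rho_j^2)P_a(v_j\ne x_j)\le1-\gamma\rho_j.$$
For fixed $x$, the coordinates are free independently with probability $1/2$. Thus $\mathbb E(Y^+-R_t)^2\le ke^{-\gamma\tau_t/2}$. Also $\mathbb E(Y^+-Y)=\mathbb E\,p_0(x^*)\le(1-\gamma)^t\le e^{-\gamma\tau_t}$. Together these give
$$\mathbb E|Y-R_t|\le2\sqrt k\,e^{-\gamma\tau_t/4}.\tag{7}$$

**Conclusion.** Let $G$ be the set of pairs for which $Y\ge(1-\eta)R_t$. By Markov's inequality, Cauchy–Schwarz, (5) and (7),
$$\mathbb E\,\omega(G^c)\le\mathbb E\sqrt{\frac{|Y-R_t|}{\eta R_t}}\le\Big(\frac{2\sqrt k}{\eta}e^{-3\gamma\tau_t/16}\Big)^{1/2}\le\frac k\eta\,e^{-\gamma\tau_t/16}.$$
On $G$ we have $\log(1/Y)\le2\eta+\log(1/R_t)$, and $\log R_t\le t$ always. So, by (6), the expectation of the left-hand side of the lemma is at most
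$$2\eta+\frac{9\eta}\gamma+(\Gamma+t)\frac k\eta e^{-\gamma\tau_t/16}.$$
The first two terms sum to at most $10\eta/\gamma\le\varepsilon/3$, and (4) bounds the third. Some key and labels do at least as well as the expectation. □

### 5.2 Proof of Lemma 2.2

**Recognizing components roughly.** Let $\theta_a$ and $\mu_a$ be the field and the mean vector of $\bar P_a$. We first find $N\le2k^2$, vectors $g_0,\dots,g_N$, numbers $c_1,\dots,c_N$ and sets $A_1,\dots,A_N\subseteq\{1,\dots,k\}$ such that, for every $a$:

(i) With probability at least $1/2$ under $\bar P_a$, for all $i\ge1$, the number $g_i^T\bar v+c_i$ is positive if $a\in A_i$ and negative otherwise.

(ii) The product $\tilde P_a$ with field $\tilde\theta_a=g_0+\sum_{i:\,a\in A_i}g_i$ satisfies $KL(\bar P_a\|\tilde P_a)\le4k^5/\gamma^2$.

Let $\Pi$ be the orthogonal projection onto the span $E$ of all the $\theta_a$ and $\mu_a$. With $e_j$ the standard basis vectors, $\sum_j\|\Pi e_j\|^2=\dim E\le2k$.

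For each coordinate $j$, sort the distinct values among $\theta_{1j},\dots,\theta_{kj}$. Each gap between consecutive values gives a triple $(j,d,A)$, where $d$ is its length and $A$ is the set of components above it. With $\theta_{\min}$ the coordinatewise minimum,
$$\theta_a=\theta_{\min}+\sum_{(j,d,A)}d\,\mathbf 1[a\in A]\,e_j.$$

Discard the gaps with $d\le(4k/\gamma)\|\Pi e_j\|$, apply $\Pi$, and call the result $\tilde\theta_a$. Discarding changes coordinate $j$ by at most $(4k^2/\gamma)\|\Pi e_j\|$. Since $\Pi\theta_a=\theta_a$, we get $\|\tilde\theta_a-\theta_a\|^2\le32k^5/\gamma^2$. The KL divergence between two products is at most one eighth of the squared distance between their fields, because $\mathrm{sigm}'\le1/4$. This is the bound required in (ii).

Put $g_0=\Pi\theta_{\min}$. The tuple $(\tilde\theta_a-g_0)_a\in E^k$ is a nonnegative combination of the tuples $(\mathbf 1[a\in A]\,\Pi e_j)_a$ of the remaining gaps. By Carathéodory's theorem for cones, it is a positive combination of $N\le\dim E^k\le2k^2$ nonzero ones. Write the terms of this combination as $(\mathbf 1[a\in A_i]\,g_i)_a$, where $g_i$ is a positive multiple of some $\Pi e_j$. This proves (ii).

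For that $j$, and for $a\in A_i$ and $a'\notin A_i$, we have
$$(\Pi e_j)^T(\mu_a-\mu_{a'})=\mu_{aj}-\mu_{a'j}\ge\frac\gamma2\cdot\frac{4k}\gamma\|\Pi e_j\|,$$
because $\mathrm{sigm}'\ge\gamma/2$ between the two fields. Hence $g_i^T(\mu_a-\mu_{a'})\ge2k\|g_i\|$. Choose $c_i$ so that $g_i^T\mu_a+c_i$ is at least $k\|g_i\|$ for $a\in A_i$, and at most $-k\|g_i\|$ for $a\notin A_i$.

The variance of $g_i^T\bar v$ is at most $\|g_i\|^2/4$. By Chebyshev's inequality, each sign is wrong with probability at most $1/(4k^2)$. A union bound proves (i).

**The units for $x^*$.** We specify each hidden unit by its input, an affine function of $v$. For a seed $x$, let $d_x(v)$ be the number of coordinates locked at $x$ on which $v$ differs from $x$. Let $d^*(v)$ be the number of seed coordinates on which $v$ differs from $x^*$. Both functions are affine.

Create $2N$ units with inputs
$$g_i^T\bar v+c_i-\Lambda d^*(v),$$
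where $g_i=0$ and $c_i=0$ for $i>N$. Set the visible bias to $-N\Lambda(2x_j^*-1)$ on seed coordinate $j$, and to $g_0$ on the other coordinates. Choose $\Lambda$ so large that, whenever the seed is not $x^*$, these units are all off with probability as close to 1 as we wish.

**The units for the other seeds.** Take the seeds $x\ne x^*$ in order. For each, create a unit with input
$$w_x^Tv+\Lambda_x\big(\tfrac12-d_x(v)\big),$$
where $w_x$ vanishes on the coordinates locked at $x$. Let $h(x)$ be the hidden state in which the active units are exactly those of the seeds $x'\ne x^*$ with $x\in F(x')$. By (2), all these units except that of $x$ have already been defined.

The product distribution $K_{\ell(x)}(x,\cdot)\otimes\bar P_{\ell(x)}$ has a finite field outside the locked coordinates. Choose $w_x$ so that $P(\cdot|h(x))$ has exactly that field there. Then choose $\Lambda_x$ so large that both of the following hold with probability as close to 1 as we wish:

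- For every input, the new unit is on exactly when the seed lies in $F(x)$.
- Under $P(\cdot|h(x))$, the locked coordinates agree with $x$.

**The resulting kernel.** There are finitely many units, so all the errors can be absorbed into the factor $\kappa$. From any input with seed $x\ne x^*$, the output distribution is then pointwise at least $\kappa\,K_{\ell(x)}(x,\cdot)\otimes\bar P_{\ell(x)}$. These inputs contribute the first term of the lemma.

Under $P_a$, with probability at least $\gamma^t/2$, the seed is $x^*$ and the event in (i) holds. Consider the hidden state that activates the units $i\le N$ with $a\in A_i$, together with enough of the units $N+1,\dots,2N$ to make exactly $N$ active units, and no others. By (2), no set $F(x)$ with $x\ne x^*$ contains $x^*$. So this state has conditional probability at least $\kappa2^{-2N}$.

Its field is zero on the seed and $\tilde\theta_a$ elsewhere, so it outputs $(y,\bar v)$ with probability $2^{-t}\tilde P_a(\bar v)$. Summing over $a$ with weights $\pi_a$ gives the second term. □

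### 5.3 Proof of Lemma 3.1

Choose $\kappa\in(0,1/4)$ such that the binary entropy of $2\kappa$ is at most $\delta/2$ bits. Put $\eta=\kappa^2/100$ and $\alpha^2=\eta/2$.

Call a probability *small* if it is $e^{-\Omega(m)}$ for large $n$, with an implied constant that depends only on $\delta$. It suffices to show that the three probabilities to be bounded are small, and then to choose $C$ large.

Let $\mathcal N$ be the union over $h$ of the Hamming balls of radius $2\kappa n$ around one mode of $P(\cdot|h)$. Then $|\mathcal N|\le2^{(1-\delta/2)n}$. Define
$$A_z=\big\{v\notin\mathcal N:\ \|s(v)\|^2\le(1+\eta)m,\ \ \langle z,s(v)\rangle\ge(1-\eta)\alpha m\big\}.$$

**(a)** We have $P_z(v)\le2^{-n}e^{\alpha\sqrt{mn}}$, so $P_z(\mathcal N)$ is small. Under $P_z$, the $s_l$ are independent and uniformly subgaussian. Their means are $z_l\sqrt L\tanh(\alpha/\sqrt L)=(1-o(1))\alpha z_l$, and $\mathbb Es_l^2\le1+\eta/2$. By the Bernstein and Hoeffding inequalities, each of the two inequalities defining $A_z$ fails with small probability.

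**(b)** For fixed $v$ with $\|s(v)\|^2\le(1+\eta)m$, Hoeffding's inequality bounds the probability by $\exp\big(-(1-\eta)^2\alpha^2m/(2+2\eta)\big)$. For other $v$ it is zero.

**(c)** Draw $z$, then $v\sim P_z$, then $h\sim Q(\cdot|v)$, and then $v'\sim P(\cdot|h)$. Write $s=s(v)$, $s'=s(v')$ and $\tilde s_l=\tanh(\alpha s_l)/\alpha$. Then $\|\tilde s\|\le\|s\|$. Given $(v,h,v')$, the $z_l$ are independent with means $\alpha\tilde s_l$.

Call $h$ *quiet* if the expected Hamming distance from $v'$ to the mode of $P(\cdot|h)$ is at most $\kappa n$. If $v'\in A_z$, then one of the following events occurs:

1. $\|s\|^2>(1+\eta)m$.
2. $\|s'\|^2\le(1+\eta)m$ and $\langle z-\alpha\tilde s,s'\rangle>\eta\alpha m$.
3. $h$ is quiet and $v'\notin\mathcal N$.
4. $h$ is not quiet and $\|s'-\tilde s\|^2\le6\eta m$.

Indeed, if the first two fail, then $\langle\tilde s,s'\rangle\ge(1-2\eta)m$ while both vectors have squared norm at most $(1+\eta)m$. This gives $\|s'-\tilde s\|^2\le6\eta m$.

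The first event was treated in (a). The second and third have small probability by Hoeffding's inequality.

For the fourth, fix $v$ and a state $h$ that is not quiet. The variances of the variables $2v'_j-1$ sum to at least $2\kappa n$. So the variances of the $s'_l$, each at most 1, sum to at least $(2\kappa n-m)/L\ge3\kappa m/2$. At least $\kappa m$ blocks therefore have variance at least $\kappa/2$.

A Gaussian variable of such variance gives mass at most $0.57$ to any interval of length $\sqrt\kappa$. By the Berry–Esseen theorem, for large $n$ each of these blocks satisfies $|s'_l-\tilde s_l|>\sqrt\kappa/2$ with probability at least $1/3$. The blocks are independent. Except with small probability, at least a quarter of them satisfy this inequality, and then $\|s'-\tilde s\|^2>\kappa^2m/16>6\eta m$. □

### 5.4 Proof of Theorem 3.2

**A fixed kernel.** Take $\alpha$ and $m$ from Lemma 3.1. Let $k=n^8$, draw $z^1,\dots,z^k$ independently and uniformly, and put $\hat p=\frac1k\sum_iP_{z^i}$.

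Fix a $\delta$-narrow kernel $K$ and let $A=\bigcup_iA_{z^i}$. Part (a) of the lemma gives $\mathbb E\,\hat p(A)\ge1-1/n$. Parts (c) and (b) give
$$\mathbb E\,(\hat pK)(A)\le\frac1n+kn^{-9}=\frac2n.$$
So $f=TV(\hat p,\hat pK)$ has mean at least $1-3/n$.

Changing one $z^i$ changes $f$ by at most $2/k$. The bounded differences inequality (McDiarmid, 1989) then states that $\Pr(f\le\mathbb Ef-x)\le e^{-kx^2/2}$ for $x>0$. Hence
$$\Pr(f<1-4/n)\le e^{-n^6/2}.\tag{8}$$

**All RBMs at once.** Consider an RBM with $M\le(1-\delta)n$, possibly with different matrices in the two passes. Round every activation probability down to a multiple of $n^{-2}$. The resulting kernel is $\delta$-narrow, and each of its rows is within $2/n$ of the original row in total variation.

The rounded activation of one unit is determined by $n^2$ linear threshold functions of at most $n$ bits. There are at most $2^{(n+1)^2}$ such functions (Cover, 1965). So there are only $2^{O(n^5)}$ rounded kernels. By (8) and a union bound, some choice of the $z^i$ gives $f\ge1-4/n$ for all of them. For this choice, $TV(\hat p,\hat pK)\ge1-6/n$ for the kernel $K$ of every RBM under consideration.

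**The top layer.** Theorem 2.4 of Le Roux and Bengio (2008) states that a distribution on binary vectors with $k$ atoms can be approximated arbitrarily well in KL divergence by an RBM with $k+1$ hidden units. By Pinsker's inequality, we may therefore choose a top RBM within $1/(2n)$, in total variation, of the empirical distribution of the $z^i$.

The resulting DBN has $TV(p_0,\hat p)\le1/(2n)$, and so $TV(p_0,p_1)\ge1-7/n$. The bound on the divergence follows from the inequality $1-TV\ge\frac12e^{-KL}$ (Tsybakov, 2009, Lemma 2.6). □

### 5.5 Proof of Theorem 3.4

Suppose that the theorem fails. By Pinsker's inequality, there is a sequence of models with $n\to\infty$, $M=o(\sqrt n)$ and $TV(p_0Q,\phi P)\to0$. Convergence in probability means the same thing under both joint laws.

Put $u(h)=b+W^Th$. Under $P(\cdot|h)$, the spin $\sigma_j$ has mean $\mu_j(h)=\tanh(u_j(h)/2)$. Let $\zeta(h)\in\mathbb R^2$ be the mean of $s$ under $P(\cdot|h)$.

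**Step 1: the means are weak.** Fix $\beta>0$ and call $h$ *large* if $\|\mu(h)\|^2\ge\beta\sqrt n$. Let $E$ be the set of $v$ such that $\langle\mu(h),\sigma\rangle\ge\|\mu(h)\|^2/2$ for some large $h$.

By Hoeffding's inequality, the uniform measure of $E$ is at most $2^Me^{-\beta\sqrt n/8}=o(1)$. The density of $p_0$ with respect to the uniform measure has second moment at most $e^4$. Hence $p_0(E)=o(1)$.

Under $P(\cdot|h)$, the variable $\langle\mu(h),\sigma\rangle$ has mean $\|\mu(h)\|^2$ and variance at most $\|\mu(h)\|^2$. So $P(E|h)=1-o(1)$ uniformly over large $h$. It follows that $h$ is large with probability $o(1)$. Thus $\|\mu(h)\|^2/\sqrt n\to0$ in probability.

**Step 2: the hidden state selects a component.** By the central limit theorem, the law of $s-\zeta(h)$ under $P(\cdot|h)$ tends to the standard Gaussian on $\mathbb R^2$, uniformly over $h$ with $\|\mu(h)\|^2\le\sqrt n$. The same holds for $s-z$ under $P_z$.

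Compare the characteristic functions of $s$ under the two joint laws, and divide by that of the Gaussian. By Lévy's continuity theorem, the law of $\zeta(h)$ tends to $\pi$.

Let $a(h)$ be a point of $\{\pm1\}^2$ nearest to $\zeta(h)$. There is a sequence $\beta_n\to0$ such that, with probability $1-o(1)$,
$$\|\mu(h)\|^2\le\beta_n\sqrt n\qquad\text{and}\qquad\|\zeta(h)-a(h)\|\le\beta_n.$$
Call such states $h$ *regular*.

**Step 3: the selected component has the true posterior law.** Let $\theta=L^{-1/2}$. For $\xi\in\{0,1\}^2$, let $T_\xi$ be the kernel that independently overwrites each bit of $B_l$ by 1 with probability $\xi_l\theta$.

Let $R$ be a product distribution whose spin means satisfy $\|\mu\|^2=o(\sqrt n)$, and under which $s$ has mean $z+o(1)$. We claim that
$$\big\|RT_\xi-e^{\langle\xi,s-z\rangle-\|\xi\|^2/2}R\big\|_1=o(1).\tag{9}$$

To see this, compare $RT_\xi$ with the product distribution proportional to $e^{\langle\xi,s\rangle}R$. On a block with $\xi_l=1$, their spin means are respectively
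$$\mu_j+\theta(1-\mu_j)\qquad\text{and}\qquad\mu_j+\theta(1-\mu_j^2)+O(\theta^2).$$
At most $4\|\mu\|^2$ coordinates have $|\mu_j|>1/2$, and they contribute $O(\theta\|\mu\|^2)=o(1)$ to the total variation. On the remaining coordinates, the KL divergence is $O(\theta^2\|\mu\|^2+n\theta^4)=o(1)$. Finally, each such block contributes
$$\sum_{j\in B_l}\log(\cosh\theta+\mu_j\sinh\theta)=\tfrac12+z_l+o(1)$$
to the logarithm of the normalizing constant. This proves (9).

The claim applies to $P_z$, and uniformly to $P(\cdot|h)$ for regular $h$ with $a(h)=z$. Define the signed measures
$$\Delta_z=\sum_{h\text{ regular},\ a(h)=z}\phi(h)P(\cdot|h)\;-\;\pi_zP_z.$$
We know that $\|\sum_z\Delta_z\|_1=o(1)$. Applying $T_\xi$, which does not increase this norm, and using (9), we get
$$\Big\|e^{\langle\xi,s\rangle}\sum_ze^{-\langle\xi,z\rangle}\Delta_z\Big\|_1=o(1)\qquad\text{for all four }\xi.$$

The matrix $(e^{-\langle\xi,z\rangle})_{\xi,z}$ is the Kronecker square of an invertible $2\times2$ matrix. So each $\Delta_z$ tends to zero in norm on any set where $s$ is bounded. Since $s$ is tight under both joint laws, $\|\Delta_z\|_1=o(1)$. Consequently
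$$\mathbb E_{v\sim p_0}\sum_z\big|Q(a(h)=z\,|\,v)-\pi(z|v)\big|=o(1),\qquad\text{where }\pi(z|v)\propto\pi_ze^{\langle z,s(v)\rangle}.$$

The event $\|s\|\le1$ has probability bounded away from zero. For each $n$ we can thus fix an input $v$ in this event such that both the sum above and
$$\eta:=Q(h\text{ is not regular}\,|\,v)$$
tend to zero. Along a subsequence, the law of $a(h)$ under the product measure $Q(\cdot|v)$ converges to an exponential tilt $\tilde\pi$ of $\pi$. Like $\pi$, it has at least three atoms and is not a product.

**Step 4: the selected component is additive.** Suppose that four regular states satisfy $h^{00}+h^{11}=h^{01}+h^{10}$. Their fields satisfy the same identity. It follows that, for each $j$,
$$\big|\mu_j(h^{00})+\mu_j(h^{11})-\mu_j(h^{01})-\mu_j(h^{10})\big|\le16\sum_{i,i'\in\{0,1\}}\mu_j(h^{ii'})^2.$$
Indeed, if all four means have absolute value at most $1/2$, this follows from $|\operatorname{artanh}\mu-\mu|\le\mu^2$. Otherwise the right-hand side is at least 4.

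Sum over a block and divide by $\sqrt L$. The corresponding alternating sum of $\zeta$ is $O(\beta_n)$, and so is that of $a$. The latter is an integer vector, so for large $n$,
$$a(h^{00})+a(h^{11})=a(h^{01})+a(h^{10}).\tag{10}$$

**Step 5: contradiction.** We finish with an elementary argument in the spirit of Friedgut, Kalai, and Naor (2002). All probabilities now refer to $Q(\cdot|v)$. For a set $I$ of hidden units, let $d_l(I)$ be the probability that the bit $a_l(h)$ changes when the units in $I$ are resampled.

Draw $h^0,h^1,h^2$ independently. Let $h^{ii'}$ agree with $h^i$ on $I$ and with $h^{i'}$ on $I^c$. Each of these nine states has law $Q(\cdot|v)$. The events
$$a_l(h^{02})\ne a_l(h^{12})\qquad\text{and}\qquad a_l(h^{20})\ne a_l(h^{21})$$
are independent, with probabilities $d_l(I)$ and $d_l(I^c)$.

If all nine states are regular, (10) gives $a_l(h^{ii'})=a_l(h^{i2})+a_l(h^{2i'})-a_l(h^{22})$. If both events also occurred, this expression would take three different values, which is impossible for a bit. Hence
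$$d_l(I)\,d_l(I^c)\le9\eta.$$

Say that $a_l$ *follows* $I$ if $d_l(I^c)\le3\sqrt\eta$. Fixing the best value of the resampled units shows that $a_l$ then agrees with a function of $h_I$, except with probability $3\sqrt\eta$.

By the last inequality, each bit follows $I$ or $I^c$. If one bit followed $I$ and the other followed $I^c$, the law of $a(h)$ would be within $6\sqrt\eta$ of a product. This is impossible for large $n$, since $\tilde\pi$ is not a product. So for every $I$, either both bits follow $I$ or both follow $I^c$.

Both bits follow $\{1,\dots,M\}$. They do not both follow the empty set, because $\tilde\pi$ is not a point mass. Let $i\ge1$ be the least index such that both follow $\{1,\dots,i\}$. By minimality, both also follow $\{i,\dots,M\}$.

Thus $a(h)$ agrees with some $f(h_1,\dots,h_i)$ and with some $g(h_i,\dots,h_M)$, in each case except with probability $6\sqrt\eta$. The units are independent, so we can fix the last $M-i$ arguments of $g$ in such a way that it disagrees with $f$ with probability at most $12\sqrt\eta$. Then $a(h)$ agrees with a function of the single bit $h_i$, except with probability $18\sqrt\eta$. So $\tilde\pi$ has at most two atoms, a contradiction. □
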